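# The Arrow of Time and Exactly Solvable Equilibria of Stochastic Delay Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn lagged drivers from a trajectory take the direction of time as given. For Markov diffusions they must, because a stationary diffusion played backwards is another diffusion. We ask what happens in the presence of point delays. In every dimension and for every finite set of lags, we characterize the stationary stochastic delay equations, with smooth drift and additive noise, whose time reversal is an equation of the same kind. Such equations are exceptional, so delays generically make the arrow of time identifiable. In the exceptional cases, reversal transposes the lagged drivers and the invariant law on path segments has a closed form. With one lag, the exceptions come from positive kernels that commute with a Schrödinger operator. This gives an infinite-dimensional family of nonlinear delay equations with explicit equilibria. For scalar equations, nonlinear exceptions exist exactly when the lags, together with zero, form a palindrome.

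## 1 Introduction

Feedback in climate, optical and biological systems often arrives after a fixed travel time. Stochastic delay differential equations (SDDEs) model this by letting the drift read the state at finitely many earlier instants. Boussard, Debouchage and Saulus (2026) proved that the drift and the drivers of such an equation are identifiable. Under a dissipativity condition, they also showed that the process has a unique equilibrium $\pi^{\mathrm{seg}}$.

A recovered edge says that one variable drives another after a delay. This reading uses the ordering of the time stamps. Suppose the learner receives the stationary record backwards. *Can it again find an exact SDDE, with drivers of its own?* If not, the direction of the lagged edges can be read from the data alone. If so, two opposite causal accounts fit the record equally well.

Without delays, the answer is always yes. Results on additive noise models might suggest that with delays it is yes only for linear equations. We show that there are many nonlinear exceptions, and that their equilibria can be computed exactly.

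**Main contributions:**

- We give a necessary and sufficient condition for the reversed process to be an SDDE, and a formula for $\pi^{\mathrm{seg}}$ whenever it holds (Theorem 1). The condition fails for generic drifts (Corollary 1).
- For one lag, we identify the exceptions with commuting kernels (Theorem 2) and construct nonlinear dissipative examples in every dimension.
- For scalar equations, we determine which sets of lags admit a nonlinear exception (Theorem 3). Nonlinear equations of Mackey–Glass type are never exceptions (Corollary 2).

## 2 Related work

The reversibility of linear time series was studied by Weiss (1975). Peters et al. (2009) and Bauer et al. (2016) identify the direction of ARMA processes from non-Gaussian innovations. Hoyer et al. (2009) use nonlinearity to orient a static pair of variables, describing the exceptions by a differential equation. In continuous time, nonlinearity alone does not help, since diffusions reverse to diffusions (Haussmann and Pardoux, 1986). Duan et al. (2026) give reversibility criteria for evolution equations built on a reversible Ornstein–Uhlenbeck process. For delayed feedback, Rosinberg et al. (2015) compare the process with an auxiliary acausal dynamics. We ask when the actual reversed process has a causal point-delay description.

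Equilibria of linear SDDEs are explicit (Küchler and Mensch, 1992). For nonlinear ones the Fokker–Planck equations form an infinite hierarchy, which is usually treated by approximation (Loos and Klapp, 2019). Holubec et al. (2022) obtain equilibrium delay processes by combining a linear delayed force with specially chosen coloured noise. D'Huys et al. (2014) use a reduced model of a delayed phase oscillator to derive a density of the same product form as (7) below. We know of no earlier general construction of exact equilibria for nonlinear delayed couplings with white noise.

The closest mathematical work is that of Pal and Shkolnikov (2013), which builds on Rogers and Pitman (1981). They couple two Markov diffusions through the logarithmic gradient of a solution of a hyperbolic equation, and show that time reversal exchanges their roles. The same type of equation appears in Theorem 2, where a process is coupled to its own past. Our necessity proof varies the path on a short interval, an idea from the theory of reciprocal diffusions (Roelly and Thieullen, 2002).

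## 3 Method

Fix lags $\mathcal T=\{\tau_1<\dots<\tau_q\}\subset(0,\infty)$ with $q\ge1$, and put $\tau=\tau_q$. We consider
$$
dX_t=G(X_t,X_{t-\tau_1},\dots,X_{t-\tau_q})\,dt+dW_t,\qquad X_t\in\mathbb R^D. \tag{1}
$$
An invertible diffusion matrix $\Sigma$ is covered by passing to $\Sigma^{-1}X$. The mask has $M^a_{ij}=1$ when the component $G^j$ depends on coordinate $i$ at lag $\tau_a$. Masks are unchanged by this rescaling if $\Sigma$ is diagonal. A lag is *active* if $G$ depends on it.

We first state the general criterion, then specialize it to one lag and to one dimension. Proofs are in Appendix A.

### 3.1 Stationary solutions and their reversal

**Assumption 1 (Data-generating process).** The drift $G$ is $C^\infty$, and $(X_t)_{t\in\mathbb R}$ is a stationary solution of (1).

We impose no growth or moment condition. By Theorem 3 of Boussard et al. (2026), a stationary solution exists when $G$ has polynomial growth and
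$$
\langle x_0,G(x_0,\dots,x_q)\rangle\le C-b_0|x_0|^2+\sum_{a=1}^q b_a|x_a|^2,\qquad b_a\ge0,\quad \sum_{a=1}^q b_a<b_0. \tag{2}
$$
We write $X^{\mathrm{seg}}_t=(X_{t+s})_{s\in[-\tau,0]}$ and denote its law by $\pi^{\mathrm{seg}}$. The law of the lagged state $(X_t,X_{t-\tau_1},\dots,X_{t-\tau_q})$ is $\mu^q_\infty$. Let $\mathsf W$ be Wiener measure with Lebesgue one-time marginals, which is invariant under time shifts and reflections.

**Definition 1.** The process is *bidirectional* if $t\mapsto X_{-t}$ solves, in its own filtration, an equation of the form (1) with finitely many lags and a smooth drift $\widetilde G$. We call $\widetilde G$ a *backward drift*. Otherwise *the arrow of time is identifiable*. The process is *reversible* if $(X_{-t})$ and $(X_t)$ have the same law.

Quadratic variation rules out a different noise covariance in the backward equation. By enlarging $\mathcal T$, we may use one list of lags for both drifts.

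### 3.2 A criterion for bidirectionality

For any function $x:\mathbb R\to\mathbb R^D$, set
$$
\begin{aligned}
G_t&=G(x_t,x_{t-\tau_1},\dots,x_{t-\tau_q}), & U_t&=|G_t|^2+\operatorname{div}_{x_t}G_t,\\
\widetilde G_t&=\widetilde G(x_t,x_{t+\tau_1},\dots,x_{t+\tau_q}), & \widetilde U_t&=|\widetilde G_t|^2+\operatorname{div}_{x_t}\widetilde G_t .
\end{aligned} \tag{3}
$$
Values of $x$ at different times are treated as independent variables. We write $(\theta_tx)_s=x_{t+s}$.

The function $u=U_0-\widetilde U_{-\tau}$ involves finitely many times, all in $[-\tau,0]$. For a nonempty set $S$ of these times, define
$$
u_S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,u(x\mathbf 1_{S'}),\qquad d_S=-\max S .
$$
Then $u=u(0)+\sum_Su_S$. Each $u_S$ depends only on $(x_s)_{s\in S}$ and vanishes when one of these values is zero.

**Theorem 1 (Criterion and equilibrium).** *Under Assumption 1, a smooth $\widetilde G$ is a backward drift if and only if the following two conditions hold.*

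**(R1)** *There are smooth maps $A:\mathbb R^D\to\mathbb R^D$ and $\Phi_w:\mathbb R^D\times\mathbb R^D\to\mathbb R$, $w\in\mathcal T$, such that*
$$
G_t=A(x_t)+\sum_{w}\nabla_1\Phi_w(x_t,x_{t-w}),\qquad 
\widetilde G_t=-A(x_t)+\sum_w\nabla_2\Phi_w(x_{t+w},x_t).
$$

**(R2)** *For every finitely supported $x$, only finitely many of the numbers $U_t-\widetilde U_t$, $t\in\mathbb R$, are nonzero, and their sum is zero.*

*In that case $\pi^{\mathrm{seg}}(d\varphi)\propto e^{\Psi(\varphi)}\,\mathsf W(d\varphi)$, where, with Stratonovich integrals,*
$$
\begin{aligned}
\Psi(\varphi)={}&\int_{-\tau}^0A(\varphi_s)\circ d\varphi_s+\frac12\sum_S\int_0^{d_S}u_S(\theta_t\varphi)\,dt\\
&+\sum_w\Big[\Phi_w(\varphi_0,\varphi_{-w})-\int_{-\tau}^{-w}\nabla_2\Phi_w(\varphi_{s+w},\varphi_s)\circ d\varphi_s\Big].
\end{aligned} \tag{4}
$$

Both conditions are identities between functions of finitely many variables, and neither involves the unknown equilibrium. Their analogues without delays say that $G+\widetilde G=\nabla\log\rho$ and that $\rho$ solves the stationary Fokker–Planck equation. Every stationary diffusion meets those. With a delay, the conditions are overdetermined.

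**Corollary 1 (Reversed drivers and genericity).**

1. *A backward drift has lagged masks $\widetilde M^a=(M^a)^\top$ for $a\ge1$. In particular, it has the same active lags as $G$.*
2. *For all $D,q\ge1$, there is a nonzero polynomial in the derivatives of $G$ of order at most five at the origin that vanishes whenever $X$ is bidirectional.*

Compactly supported perturbations preserve (2). Hence the arrow of time is identifiable on a $C^5_{\mathrm{loc}}$-open and dense set of smooth dissipative drifts.

### 3.3 One lag: commuting kernels

For a smooth vector field $A$ and a smooth potential $V$, let
$$
H=-\tfrac12(\nabla+A)^2+V,\qquad H^*=-\tfrac12(\nabla-A)^2+V .
$$

**Theorem 2 (One lag).** *Let $q=1$ and let Assumption 1 hold. Then $X$ is bidirectional if and only if there are smooth $A$, $V$ and $K>0$ such that*
$$
G(x,y)=A(x)+\nabla_x\log K(x,y),\qquad H_xK=H^*_yK. \tag{5}
$$
*The backward drift is then $\widetilde G(y,x)=-A(y)+\nabla_y\log K(x,y)$, and*
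$$
\pi^{\mathrm{seg}}(d\varphi)\propto K(\varphi_0,\varphi_{-\tau})\exp\Big(\int_{-\tau}^0A(\varphi_s)\circ d\varphi_s-\int_{-\tau}^0V(\varphi_s)\,ds\Big)\mathsf W(d\varphi). \tag{6}
$$
*If $D=1$, one can take $A=0$. If $A=0$ and $K$ is symmetric, then $X$ is reversible.*

The second equation in (5) says that the integral operator with kernel $K$ formally commutes with $H$. It does not contain $\tau$, so one kernel gives the equilibrium at every delay for which a stationary solution exists. When $A=0$, integrating out the interior of the segment gives
$$
\mu^1_\infty(dx,dy)\propto K(x,y)\,\mathsf p_\tau(x,y)\,dx\,dy, \tag{7}
$$
where $\mathsf p_t$ is the Feynman–Kac kernel of $e^{-tH}$.

### 3.4 Scalar equations: palindromic lags

Call $\mathcal T$ *palindromic* if $\mathcal T\cup\{0\}$ is invariant under $w\mapsto\tau-w$. Equivalently, the gaps between $0,\tau_1,\dots,\tau_q$ read the same in both directions. A single lag is always palindromic. Two lags are palindromic only if $\tau_2=2\tau_1$.

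**Theorem 3 (Palindrome dichotomy).** *Let $D=1$, and consider processes satisfying Assumption 1 whose set of active lags is exactly $\mathcal T$.*

1. *If $\mathcal T$ is not palindromic, then $X$ is bidirectional if and only if $G$ is affine.*
2. *If $\mathcal T$ is palindromic, there is a reversible process whose drift is not affine.*

The usual scalar feedback models are not exceptions, whatever their lags.

**Corollary 2 (Additive feedback).** *Let $D=1$, let Assumption 1 hold, and let $G=f(x_0)+g(x_1,\dots,x_q)$ with $g$ nonconstant. Then $X$ is bidirectional if and only if $G$ is affine.*

This covers smooth Mackey–Glass equations, the Ikeda equation and the cubic delayed oscillator, each with additive noise.

### 3.5 The training loss selects the direction

Boussard et al. (2026, Appendix A.1) express their population risk through the observable contrast
$$
\mathcal C_T(F)=\mathbb E\Big[\int_0^T|F_t|^2dt-2\int_0^TF_t\cdot dX_t\Big],
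$$
where the candidate drift $F$ is evaluated on the lagged state. It is minimized by $F=G$. Let $\check{\mathcal C}_T$ be the same contrast for the reversed record.

**Proposition 1.** *Let Assumption 1 hold, let $\widetilde G$ be smooth, and suppose that $\mathbb E|G_0|^2+\mathbb E|\widetilde G_0|^2<\infty$ along $X$. Then $\check{\mathcal C}_T(\widetilde G)\ge\mathcal C_T(G)$ for $T>0$, with equality if and only if $\widetilde G$ is a backward drift.*

Outside the exceptions described above, every such backward model therefore scores strictly worse than the true forward model.

## 4 Solvable examples

### 4.1 A cubic equation

For $m\in\mathbb R$ and $\kappa\ge0$, the equation
$$
dX_t=\big(mX_t-X_t^3-\kappa X_tX_{t-\tau}^2\big)dt+dW_t
$$
satisfies (2). By (R1), a backward drift must have the form $-\kappa x^2y+\tilde a(y)$, where $x=x_0$ and $y=x_{-\tau}$. The coefficient of $x^4$ in $u(x,y)$ is then $(2\kappa-\kappa^2)y^2-2m$. Condition (5) requires $u=2V(x)-2V(y)$, so $\kappa\in\{0,2\}$.

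At $\kappa=2$, condition (5) holds with $A=0$ and
$$
K=\exp\Big(\tfrac m2(x^2+y^2)-\tfrac14(x^4+y^4)-x^2y^2\Big),\qquad V=\tfrac12\big[(mx-x^3)^2-x^2\big].
$$
The equation is thus reversible for all $m$ and $\tau$, with equilibrium (6). For every other $\kappa>0$, its arrow of time is identifiable.

### 4.2 An infinite-dimensional family

Take any $D$, $A=0$ and $V=\frac12|x|^2+V_1$, where $V_1$ and all its derivatives are bounded. For $s>0$, the kernel $K=\mathsf p_s$ is positive and symmetric, and $H_xK=-\partial_sK=H_yK$.

By the Feynman–Kac formula, $\mathsf p_s$ is the Mehler kernel multiplied by
$$
\mathbb E\exp\Big(-\int_0^sV_1\Big(\frac{x\sinh r+y\sinh(s-r)}{\sinh s}+\xi_r\Big)dr\Big),
$$
where $\xi$ is a centred Gaussian bridge whose law does not depend on $x,y$. Hence
$$
G(x,y)=\nabla_x\log\mathsf p_s(x,y)=-x\coth s+\frac{y}{\sinh s}+\text{a bounded smooth term}.
$$
Since $\cosh s>1$, Young's inequality gives (2). The stationary solution is reversible, with one-time density proportional to $\mathsf p_{s+\tau}(x,x)$. This is the position density of a quantum particle at inverse temperature $s+\tau$.

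The identity $u=2V(x)-2V(y)$ shows that $G$ determines $V$ up to a constant, and that $G$ is affine only if $V_1$ is constant. For $D=1$ and $V_1=0$ the variance is $\frac12\coth\frac{s+\tau}2$, in agreement with Küchler and Mensch (1992).

### 4.3 Cause and effect exchanged

In one dimension, take $\psi=e^{-x^2/2+\chi}$ with $\chi\in C_c^\infty$, and $V=\psi''/(2\psi)$. This potential belongs to the family of Section 4.2, and $H\psi=0$. On $\mathbb R^2$, the kernel $K(x,y)=\psi(x^1)\,\mathsf p_s(x^2,y^1)\,\psi(y^2)$ satisfies (5) for the potential $V(x^1)+V(x^2)$. It gives
$$
dX^1_t=(\log\psi)'(X^1_t)\,dt+dW^1_t,\qquad 
dX^2_t=(\partial_1\log\mathsf p_s)(X^2_t,X^1_{t-\tau})\,dt+dW^2_t,
$$
which satisfies (2) for $s\ge1$. This is a delayed version of the coupling of Pal and Shkolnikov (2013).

Here $X^1$ is autonomous and drives $X^2$. By Theorem 2, the reversed record obeys the same equations with the labels 1 and 2 exchanged. Both accounts have zero population risk and the same $L_0$ penalty.

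## 5 Discussion

Point delays usually give a stationary record an intrinsic direction, although the noise is Gaussian. The equations for which this fails are exactly solvable. They may be useful as benchmarks, because the long-term statistics of a learned nonlinear SDDE can be compared with a formula.

Our results concern the population law, and they assume smooth drifts in both directions. Proposition 1 gives a positive gap for each candidate, but we do not claim a uniform gap over an unrestricted model class. For palindromic sets of several lags, Theorem 1 characterizes the exceptions, but we have not listed all solutions of its two conditions.

## References

- S. Bauer, B. Schölkopf, J. Peters (2016). The arrow of time in multivariate time series. *ICML*. arXiv:1603.00784.
- J. Boussard, A. Debouchage, T. Saulus (2026). Identifiability guarantees for drivers and dynamics of delayed physical systems. arXiv:2609.37944.
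- O. D'Huys, T. Jüngling, W. Kinzel (2014). Stochastic switching in delay-coupled oscillators. *Phys. Rev. E* 90.
- J. Duan, A. Zhang, J. Zimmer (2026). Entropy production and reversibility criteria for stochastic evolution equations. arXiv:2608.11059.
- H. Föllmer (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
- J. Hale, S. Verduyn Lunel (1993). *Introduction to Functional Differential Equations*. Springer.
- U. Haussmann, É. Pardoux (1986). Time reversal of diffusions. *Ann. Probab.* 14.
- V. Holubec, A. Ryabov, S. Loos, K. Kroy (2022). Equilibrium stochastic delay processes. *New J. Phys.* 24. arXiv:2108.07136.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf (2009). Nonlinear causal discovery with additive noise models. *NIPS* 21.
- U. Küchler, B. Mensch (1992). Langevin's stochastic differential equation extended by a time-delayed term. *Stochastics Stochastics Rep.* 40.
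- R. Liptser, A. Shiryaev (2001). *Statistics of Random Processes I*, 2nd ed. Springer.
- S. Loos, S. Klapp (2019). Fokker–Planck equations for time-delayed systems via Markovian embedding. arXiv:1903.02322.
- S. Pal, M. Shkolnikov (2013). Intertwining diffusions and wave equations. arXiv:1306.0857.
- J. Peters, D. Janzing, A. Gretton, B. Schölkopf (2009). Detecting the direction of causal time series. *ICML*.
- S. Roelly, M. Thieullen (2002). A characterization of reciprocal processes via an integration by parts formula on the path space. *Probab. Theory Related Fields* 123.
- L. Rogers, J. Pitman (1981). Markov functions. *Ann. Probab.* 9.
- M. Rosinberg, T. Munakata, G. Tarjus (2015). Stochastic thermodynamics of Langevin systems under time-delayed feedback control: I. arXiv:1412.5138.
- G. Weiss (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12.

## A Proofs

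Lemmas 1–3 lead to Theorem 1. Theorems 2 and 3 and the corollaries then follow by solving (R1) and (R2). Proposition 1 uses only Lemma 1.

### A.1 Notation and path densities

Along $X$, put
$$
L_T=\int_0^TG_t\cdot dX_t-\frac12\int_0^T|G_t|^2dt .
$$
Let $\widetilde L_T$ be the same functional for the drift $\widetilde G$ and the *reflected path* $s\mapsto X_{T-\tau-s}$, $s\in[-\tau,T]$.

We use Girsanov's theorem in the following form (Liptser and Shiryaev, 2001, Chapters 6–7, in particular Theorem 7.7). It applies because $\int_0^T|G_t|^2dt$ is finite on every continuous path. A continuous process on $[-\tau,T]$ solves (1) if and only if its law has density $e^{L_T}$ relative to the Brownian continuation of its initial segment. Under that continuation, $e^{L_T}$ has conditional mean at most one given the initial segment, even if the equation explodes.

**Lemma 1.** *Let Assumption 1 hold.*

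1. *On every compact interval, the law of $X$ is equivalent to $\mathsf W$. Its density on $[-\tau,T]$ is $\rho(X_0^{\mathrm{seg}})e^{L_T}$, where $\rho=d\pi^{\mathrm{seg}}/d\mathsf W$.*
2. *If a measurable $h$ with values in $(0,\infty)$ satisfies $\mathbb E[h(X_0^{\mathrm{seg}})\mid X_T^{\mathrm{seg}}]\le h(X_T^{\mathrm{seg}})$ for some $T>\tau$, then $h$ is almost everywhere constant.*
3. *The stationary solution is unique in law.*

*Proof.* Given the past up to time $s$, the future on a bounded interval is equivalent in law to a Brownian continuation. On a compact interval that starts strictly after $s$, this continuation is equivalent to $\mathsf W$. This proves part 1. It also shows that the law of $(X_0^{\mathrm{seg}},X_T^{\mathrm{seg}})$ is equivalent to $\pi^{\mathrm{seg}}\otimes\pi^{\mathrm{seg}}$ when $T>\tau$.

For part 2, write $h_t=h(X_t^{\mathrm{seg}})$ and $f(z)=z/(1+z)$. Jensen's inequality gives
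$$
\mathbb Ef(h_0)\le\mathbb Ef\big(\mathbb E[h_0\mid X_T^{\mathrm{seg}}]\big)\le\mathbb Ef(h_T).
$$
The two ends agree by stationarity. As $f$ is strictly concave and strictly increasing, $h_0=h_T$ almost surely. Equivalence to the product law makes $h$ constant.

For part 3, let $\rho'$ be the segment density of another stationary solution. Then $h=\rho'/\rho$ satisfies the hypothesis of part 2 with equality. ∎

**Lemma 2 (Slicing).** *Let $\Gamma\subset\mathbb R$ be finite, and let $\epsilon>0$ be smaller than its gaps. The law of $Y_s=(X_{\gamma+s})_{\gamma\in\Gamma}$, $s\in[0,\epsilon]$, is equivalent to that of a Brownian motion in $\mathbb R^{D|\Gamma|}$ with a standard Gaussian starting point.*

*Proof.* By Lemma 1 we may work under $\mathsf W$. The increments on the disjoint intervals $[\gamma,\gamma+\epsilon]$ are independent Brownian motions. Given them, the starting points have a positive Lebesgue density, because the intervals are separated by gaps of positive length. ∎

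Our stochastic integrals are limits in probability of left-point or trapezoidal sums. They are therefore unaffected by equivalent changes of measure. After cutting time into short pieces, Lemma 2 turns them into ordinary Itô or Stratonovich integrals of $Y$, even when the integrand contains shifted values of $X$.

Consequently, the Stratonovich chain rule holds, and the Itô correction involves only derivatives in the variable being integrated. Trapezoidal sums change sign under reflection, so
$$
L_T=\int_0^TG_t\circ dX_t-\frac12\int_0^TU_t\,dt,\qquad
\widetilde L_T=-\int_{-\tau}^{T-\tau}\widetilde G_t\circ dX_t-\frac12\int_{-\tau}^{T-\tau}\widetilde U_t\,dt. \tag{8}
$$

### A.2 The general criterion

We first show that the two log-likelihoods differ by boundary terms and a multiple of $T$.

**Lemma 3.** *Let $c=u(0)$. Suppose that (R1) holds and that $\sum_t(U_t-\widetilde U_t-c)=0$ for every finitely supported $x$. Then, almost surely,*
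$$
L_T-\widetilde L_T=\Psi(X_T^{\mathrm{seg}})-\Psi(X_0^{\mathrm{seg}})-cT/2. \tag{9}
$$

*Proof.* *Step 1: Stochastic integrals.* Insert (R1) into (8). The terms containing $A$ give $\big(\int_{T-\tau}^T-\int_{-\tau}^0\big)A(X_t)\circ dX_t$. By the chain rule,
$$
\int_0^T\nabla_1\Phi_w(X_t,X_{t-w})\circ dX_t+\int_{-w}^{T-w}\nabla_2\Phi_w(X_{t+w},X_t)\circ dX_t=\Big[\Phi_w(X_t,X_{t-w})\Big]_0^T .
$$
Splitting $\int_{-\tau}^{T-\tau}=\int_{-w}^{T-w}+\int_{-\tau}^{-w}-\int_{T-\tau}^{T-w}$ now yields the increment of the second line of (4).

*Step 2: Time integrals.* The remaining part of $L_T-\widetilde L_T$ is $-\frac12\int_0^Tu(\theta_tX)\,dt$. After reindexing, the hypothesis reads $\sum_t\sum_Su_S(\theta_tx)=0$ for finitely supported $x$.

The term $u_S(\theta_tx)$ depends only on the values at the times $S+t$, and it vanishes if one of them is zero. Take $x$ supported on a finite set $S'$ and use induction on $|S'|$. This shows that the terms with $S+t=S'$ sum to zero. Adding these identities over all $S'$ with $\max S'=0$ gives $\sum_Su_S(\theta_{d_S}x)=0$ for every $x$. Hence
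$$
\begin{aligned}
\int_0^T\big(u(\theta_tX)-c\big)dt&=\sum_S\int_0^T\big[u_S(\theta_tX)-u_S(\theta_{t+d_S}X)\big]dt\\
&=\sum_S\Big(\int_0^{d_S}-\int_T^{T+d_S}\Big)u_S(\theta_tX)\,dt .
\end{aligned}
$$
Multiplying by $-\frac12$ completes (9). ∎

*Proof of Theorem 1.*

*Step 1: Sufficiency.* Assume (R1) and (R2), so that $c=0$. Put $h=e^\Psi/\rho$. For measurable $g\ge0$, Lemmas 1 and 3 give
$$
\mathbb E\big[h(X_0^{\mathrm{seg}})g(X_T^{\mathrm{seg}})\big]=\int (e^{\Psi}g)(X_T^{\mathrm{seg}})\,e^{\widetilde L_T}\,d\mathsf W\le\int e^\Psi g\,d\mathsf W=\mathbb E\big[(hg)(X_T^{\mathrm{seg}})\big].
$$
The inequality holds because, under $\mathsf W$, the conditional mean of $e^{\widetilde L_T}$ given $X_T^{\mathrm{seg}}$ is at most one. By Lemma 1, $h$ is constant, so $\rho\propto e^\Psi$. Equation (9) becomes
$$
\rho(X_0^{\mathrm{seg}})\,e^{L_T}=\rho(X_T^{\mathrm{seg}})\,e^{\widetilde L_T}. \tag{10}
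$$
By Girsanov's theorem, the reflected path solves the equation with drift $\widetilde G$. Since $T$ is arbitrary and $X$ is stationary, $\widetilde G$ is a backward drift.

*Step 2: A local variation.* Conversely, let $\widetilde G$ be a backward drift. Girsanov's theorem in both directions gives (10). Set
$$
T=6\tau,\qquad t_0=2\tau,\qquad \Gamma_0=\{0\}\cup\mathcal T\cup(-\mathcal T),\qquad \Gamma=\Gamma_0+\Gamma_0 .
$$
Choose $\epsilon$ as in Lemma 2, and let $Y^\gamma_s=X_{t_0+\gamma+s}$. For $k\in C_c^\infty((0,\epsilon);\mathbb R^D)$, add $\delta k(\cdot-t_0)$ to the path. This preserves null sets, by the Cameron–Martin theorem, and leaves both end segments unchanged. By (10), it leaves $L_T-\widetilde L_T$ unchanged almost surely.

In (8), only times in $t_0+\Gamma_0+[0,\epsilon]$ are affected. At those times the integrand of $L_T-\widetilde L_T$ is $F_t\circ dX_t-\frac12(U_t-\widetilde U_t)dt$, where $F_t=G_t+\widetilde G_t$.

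Divide the change by $\delta$ and let $\delta\to0$. The difference quotients of the integrands converge locally uniformly together with their derivatives, so the integrals converge in probability. Write $\partial_{t,i}=\partial/\partial x^i_t$. Integrating the term $\int F_0(Y_s)\cdot\dot k_s\,ds$ by parts, we obtain $\int_0^\epsilon k\cdot d\Xi=0$, where
$$
d\Xi^i=\sum_{\gamma\in\Gamma_0}\sum_j\big(\partial_{0,i}F^j_\gamma-\partial_{\gamma,j}F^i_0\big)(Y_s)\circ dY^{\gamma,j}_s-\frac12\sum_{\gamma\in\Gamma_0}\partial_{0,i}\big(U_\gamma-\widetilde U_\gamma\big)(Y_s)\,ds .
$$
A countable dense family of test functions $k$ shows that $\Xi$ is almost surely constant. Its quadratic variation is then zero. Since $Y_s$ has full support, the coefficients of $dY$ vanish identically, and so does the coefficient of $ds$. After shifting time, for all $s,t,i,j$,
$$
\partial_{s,i}F^j_t=\partial_{t,j}F^i_s,\qquad \sum_r\partial_{s,i}\big(U_r-\widetilde U_r\big)=0. \tag{11}
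$$

*Step 3: Pair potentials.* For $r<s<t$, the function $F_s$ has no mixed derivative in $x_r$ and $x_t$. By (11),
$$
\partial_{r,l}\partial_{s,i}G^j_t=\partial_{r,l}\partial_{t,j}F^i_s=0,\qquad 
\partial_{t,j}\partial_{s,i}\widetilde G^l_r=\partial_{t,j}\partial_{r,l}F^i_s=0 .
$$
Both drifts are therefore additive over lags:
$$
G_t=a(x_t)+\sum_wg_w(x_t,x_{t-w}),\qquad \widetilde G_t=\tilde a(x_t)+\sum_w\tilde g_w(x_{t+w},x_t),
$$
with $g_w(\cdot,0)=0$ and $\tilde g_w(0,\cdot)=0$.

Restrict the first identity in (11) to paths supported at one time. The Poincaré lemma gives $a+\tilde a=\nabla\phi$. Restricting to two times at distance $w$ then gives $(g_w,\tilde g_w)=\nabla\Phi_w$. Adding $\phi(x)$ to $\Phi_\tau(x,y)$ and setting $A=-\tilde a$ proves (R1).

*Step 4: The constant.* On paths supported in a fixed finite set, the finite sum $\sum_t(U_t-\widetilde U_t-c)$ has zero gradient by (11), and it vanishes at $x=0$. Thus Lemma 3 applies. By (9) and (10), the function $f=\log\rho-\Psi$ satisfies $f(X_T^{\mathrm{seg}})=f(X_0^{\mathrm{seg}})-cT/2$. Stationarity forces $c=0$, which proves (R2). ∎

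We record one consequence. On the constant path $x\equiv z$, the derivative of $U_0-\widetilde U_0$ in $z^i$ equals the second expression in (11). Since $c=0$,
$$
U_0=\widetilde U_0\quad\text{on constant paths.} \tag{12}
$$

### A.3 One lag

*Proof of Theorem 2.* By (R1), a backward drift has the same active lags as $G$, so we may take $\mathcal T=\{\tau\}$. With $K=e^{\Phi_\tau}$, condition (R1) gives the stated forms of $G$ and $\widetilde G$. Writing $x=x_0$ and $y=x_{-\tau}$, we have
$$
u(x,y)=\frac{(\nabla_x+A(x))^2K-(\nabla_y-A(y))^2K}{K}.
$$
Condition (R2) says that $u(0,0)=0$ and $\sum_tu(x_t,x_{t-\tau})=0$. Paths supported at one time, and at two times $\tau$ apart, give
$$
u(x,0)+u(0,x)=0,\qquad u(0,x)+u(x,y)+u(y,0)=0 .
$$
Hence $u=2V(x)-2V(y)$ with $V=\frac12u(\cdot,0)$. Conversely, any $u$ of this form satisfies (R2) by telescoping. This form of $u$ is exactly $H_xK=H_y^*K$, and (4) reduces to (6).

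If $D=1$, write $A=a'$ and replace $(A,K)$ by $(0,e^{a(x)-a(y)}K)$. If $A=0$ and $K$ is symmetric, then $\widetilde G=G$, and reversibility follows from the uniqueness in Lemma 1. ∎

### A.4 Scalar equations

Let $D=1$ and let $X$ be bidirectional. Put $J_w=\partial_1\partial_2\Phi_w$ for $w\in\mathcal T$, and $J_w=0$ for other $w>0$. Thus
$$
\partial G_t/\partial x_{t-w}=J_w(x_t,x_{t-w})=\partial\widetilde G_{t-w}/\partial x_t .
$$
For any $w>0$, differentiate the sum in (R2) in $x=x_w$ and $y=x_0$. This gives
$$
\begin{aligned}
&\partial_x(G_wJ_w)+\tfrac12\partial_x^2J_w+\sum_{s>0}J_s(x_{w+s},x)\,J_{w+s}(x_{w+s},y)\\
&\qquad=\partial_y(\widetilde G_0J_w)+\tfrac12\partial_y^2J_w+\sum_{s>0}J_s(y,x_{-s})\,J_{w+s}(x,x_{-s}),
\end{aligned} \tag{13}
$$
where $J_w=J_w(x,y)$. For $w=\tau$ the sums are empty. With $J=J_\tau$,
$$
\partial_x(G_\tau J)+\tfrac12J_{xx}=\partial_y(\widetilde G_0J)+\tfrac12J_{yy}. \tag{14}
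$$
Differentiating (14) in the intermediate variable $z=x_{\tau-w}$ gives
$$
\partial_x\big[J(x,y)J_w(x,z)\big]=\partial_y\big[J(x,y)J_{\tau-w}(z,y)\big],\qquad 0<w<\tau. \tag{15}
$$

With the intermediate variables frozen, (14) is a linear wave equation for $J$ on $\mathbb R^2$ with smooth coefficients. Its Cauchy problem has a unique solution with either $x$ or $y$ as the time variable. Therefore, if $\tau$ is active,
$$
J\text{ does not vanish identically on any strip }I\times\mathbb R\text{ or }\mathbb R\times I, \tag{16}
$$
where $I$ is a nonempty open interval.

*Proof of Theorem 3, part 1.* If $G$ is affine, take $\widetilde G=G$. Condition (R1) holds with symmetric quadratic potentials. Condition (R2) holds because reflecting the coefficient sequence preserves its sum and its autocorrelation.

Conversely, let $X$ be bidirectional. Choose $v\in\mathcal T$ with $v<\tau$ and $\tau-v\notin\mathcal T$.

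*Step 1: The longest coupling factorizes.* By (15) with $w=v$, the product $J(x,y)J_v(x,z)$ does not depend on $x$. Choose $z_0$ such that $J_v(\cdot,z_0)$ is nonzero on an interval. By (16), the function $r(y)=J(x,y)J_v(x,z_0)$ is not identically zero. Hence $J_v(\cdot,z_0)$ has no zeros. With $p=1/J_v(\cdot,z_0)$, we obtain
$$
J(x,y)=p(x)r(y),\qquad J_v(x,z)=e(z)/p(x),\qquad e(z_0)=1 .
$$
Now (15) with $w=\tau-v$ shows that $re$ is a constant $b$. By (16), $r$ cannot vanish on a neighbourhood of $z_0$, so $b\ne0$. Thus $p$ and $r$ have no zeros, and
$$
J_v(x,y)=\frac{b}{p(x)r(y)}. \tag{17}
$$

*Step 2: Finite-dimensional reduction.* Let $P'=p$ and $R'=r$. With the other variables frozen, $G_\tau-p(x)R(y)$ depends only on $x$, and $\widetilde G_0-P(x)r(y)$ depends only on $y$. Divide (14) by $pr$ and apply $\partial_x\partial_y$. The result is $p''(x)r(y)=p(x)r''(y)$. Hence
$$
p''=\kappa p,\qquad r''=\kappa r
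$$
for a constant $\kappa$. The absence of zeros forces $\kappa\ge0$, and forces $p$ and $r$ to be constant if $\kappa=0$.

Equation (15) becomes
$$
\frac{\partial_x\big[p(x)J_w(x,z)\big]}{p(x)}=\frac{\partial_y\big[r(y)J_{\tau-w}(z,y)\big]}{r(y)} . \tag{18}
$$
Both sides depend only on $z$. Integrating each side, we find for $0<w<\tau$ that
$$
J_w\in\mathcal P\otimes\mathcal R,\qquad \mathcal P=\operatorname{span}\{1/p,\;P/p\},\quad\mathcal R=\operatorname{span}\{1/r,\;R/r\}. \tag{19}
$$

*Step 3: The case $\kappa>0$ contradicts stationarity.* Up to sign, $p$ and $r$ are nonnegative combinations of $e^{\pm\sqrt\kappa x}$. Take $P=p'/\kappa$ and $R=r'/\kappa$, so that $P/p$ and $R/r$ are bounded.

Use (13) with $w=\tau-v$, for which $J_w=0$. Only $s\le v$ contributes. By (17), the term $s=v$ on the left is $b\,r(y)/r(x)$. As functions of $y$, the other terms on the left lie in $\mathcal R$, and all terms on the right lie in $\mathcal P$. Hence $r\in\mathcal P+\mathcal R$.

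The function $|r|$ tends to infinity at one end of the line at least. At any such end, $1/p$ must be unbounded, so $p$ is a pure exponential that decays there. This can happen at only one end, so $r$ is also a pure exponential. Therefore $J=d\,e^{\omega(x-y)}$ with real $d,\omega\ne0$, and (19) gives
$$
J_w=\alpha_w+\beta_we^{-\omega x}+\gamma_we^{\omega y}+\delta_we^{\omega(y-x)},\qquad 0<w<\tau .
$$
Equation (18) reads $\alpha_w+\gamma_we^{\omega z}=-\alpha_{\tau-w}-\beta_{\tau-w}e^{-\omega z}$. Thus all $\beta_w$ and $\gamma_w$ vanish, and $\alpha_w=-\alpha_{\tau-w}$. In particular, $\sum_w\alpha_w=0$. Integrating the couplings gives
$$
\begin{aligned}
G_t&=a(x_t)+\sum_{w<\tau}\Big[\alpha_wx_{t-w}+\frac{\delta_w}{\omega}e^{\omega(x_{t-w}-x_t)}\Big]-\frac d\omega e^{\omega(x_t-x_{t-\tau})},\\
\widetilde G_t&=\tilde a(x_t)+\sum_{w<\tau}\Big[\alpha_wx_{t+w}-\frac{\delta_w}{\omega}e^{\omega(x_t-x_{t+w})}\Big]+\frac d\omega e^{\omega(x_{t+\tau}-x_t)} .
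\end{aligned}
$$
Substitution into (14) leaves $a'(x)+\omega a(x)=\tilde a'(y)-\omega\tilde a(y)$. Hence $a=a_0+a_1e^{-\omega x}$ and $\tilde a=-a_0+\tilde a_1e^{\omega y}$.

On the constant path $x\equiv z$, the function $U_0-\widetilde U_0$ is a Laurent polynomial in $e^{\omega z}$. Its coefficient of $e^{-2\omega z}$ is $a_1^2$, so (12) gives $a_1=0$. The drift $G$ is then unchanged when a common constant is added to all its arguments. Thus $X+1$ is a second stationary solution, contradicting Lemma 1.

*Step 4: The case $\kappa=0$ gives an affine drift.* Now $J$ is a nonzero constant, and (19) gives
$$
J_w=\alpha_w+\beta_wx+\gamma_wy+\delta_wxy,\qquad 0<w<\tau .
$$
Equation (18) yields $\beta_w=\gamma_{\tau-w}$. Equation (14) becomes $\partial_xG_\tau=\partial_y\widetilde G_0$. Differentiating it gives $\partial_x^2G_\tau=J_y=0$ and $\partial_y^2\widetilde G_0=J_x=0$. Hence, up to affine terms,
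$$
\begin{aligned}
G_t&=\sum_{w<\tau}\big(\beta_wx_tx_{t-w}+\tfrac12\gamma_wx_{t-w}^2+\tfrac12\delta_wx_tx_{t-w}^2\big),\\
\widetilde G_t&=\sum_{w<\tau}\big(\gamma_wx_tx_{t+w}+\tfrac12\beta_wx_{t+w}^2+\tfrac12\delta_wx_tx_{t+w}^2\big).
\end{aligned}
$$
The sum in (R2) is a polynomial, and its divergence terms have degree at most two. Its coefficient of $x_w^2x_0^4$ is $\delta_w^2/4$, so every $\delta_w$ vanishes. The coefficients of $x_wx_0^3$ and of $x_wx_{w-s}^2x_0$ then give
$$
\beta_w\gamma_w=0,\qquad \beta_w\gamma_s=\gamma_w\beta_{w-s}\qquad(0<s<w<\tau).
$$
If $\beta_w\ne0$, these identities give $\gamma_s=0$ for all $s\le w$. If $\gamma_w\ne0$, they give $\beta_s=0$ for all $s\le w$. So the families $(\beta_w)$ and $(\gamma_w)$ cannot both be nonzero. Since $\beta_w=\gamma_{\tau-w}$, both vanish, and $G$ is affine. ∎

*Proof of Theorem 3, part 2.* For a small $\varepsilon>0$, take
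$$
G_t=g(x_t+x_{t-\tau})+\varepsilon\sum_{w\in\mathcal T\setminus\{\tau\}}x_{t-w},\qquad g(z)=-z+\sin z .
$$

*Step 1: A stationary solution exists.* The function $\lambda+1+e^{-\lambda\tau}$ has no zero with $\operatorname{Re}\lambda\ge0$. Indeed, a zero would satisfy $|\lambda+1|\le1$, hence $\lambda=0$, where the value is 2. Its modulus tends to infinity in that half-plane, so it is bounded away from zero there.

For small $\varepsilon$, the characteristic function of the linear part of $G$ therefore has no zero in the closed right half-plane. Its fundamental solution then decays exponentially (Hale and Verduyn Lunel, 1993). The remaining drift is bounded, so variation of constants gives $\sup_t\mathbb E|X_t|^4<\infty$ for the solution started from zero.

Kolmogorov's criterion makes the segment laws tight. Since $G$ is globally Lipschitz, the segment process is Feller. The Krylov–Bogoliubov theorem provides an invariant law.

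*Step 2: It is reversible.* Take $\widetilde G=G$. Condition (R1) holds with $A=0$, $\Phi_\tau(x,y)=\int_0^{x+y}g$, and $\Phi_w=\varepsilon xy$ for the other lags. Because $\mathcal T$ is palindromic, $G_t=\widetilde G_{t-\tau}$ and $U_t=\widetilde U_{t-\tau}$. This gives (R2). Theorem 1 and Lemma 1 conclude the proof. ∎

### A.5 The corollaries

*Proof of Corollary 1.* Condition (R1) gives $\partial_{t-w,i}G^j_t=\partial_{t,j}\widetilde G^i_{t-w}$, which proves part 1.

For part 2, if $q\ge2$, any mixed derivative of $G$ in two different lagged arguments vanishes by (R1). If $D\ge2$, any lagged derivative of $\partial G^1/\partial x_0^2-\partial G^2/\partial x_0^1$ vanishes.

It remains to treat $D=q=1$. Then $J=G_y=\widetilde G_x$. Put $N=\partial_x(GJ)+\frac12(J_{xx}-J_{yy})$ and $\ell=\log|J|$. Where $J\ne0$, equation (14) reads $N/J=\widetilde G_y+\widetilde G\ell_y$. Differentiating in $x$ gives $\partial_x(N/J)=2J_y+\widetilde G\ell_{xy}$. Where also $\ell_{xy}\ne0$, we can eliminate $\widetilde G$:
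$$
\partial_x\left[\frac{\partial_x(N/J)-2J_y}{\ell_{xy}}\right]-J=0 .
$$
This is a rational identity in the derivatives of $G$ up to order five. It is nontrivial, because $J_{xxxx}$ has coefficient $1/(2J\ell_{xy})$. Multiplying by a high power of $J(JJ_{xy}-J_xJ_y)$ gives a nonzero polynomial that vanishes at every point. ∎

*Proof of Corollary 2.* Affine drifts were treated in Appendix A.4. Let $X$ be bidirectional, and discard the inactive lags. Every $J_w(x,y)$ now depends only on $y$.

Suppose there is an active lag $v<\tau$. By (15) with $w=\tau-v$, the product $JJ_v$ is constant, and it is nonzero by (16). So $J=p(x)r(y)$ with $p=1$ and $r$ nowhere zero. Steps 2 and 4 of the proof of Theorem 3, part 1, use only this factorization. They give $\kappa=0$ and show that $G$ is affine.

Suppose instead that $\tau$ is the only lag. Then $G=f(x)+g(y)$ and $\widetilde G=xg'(y)+\tilde a(y)$, and (14) becomes
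$$
f'(x)g'(y)=2xg'(y)g''(y)+(\tilde ag')'(y)+\tfrac12g'''(y). \tag{20}
$$
Differentiating in $x$ shows that $f''$ is a constant $2b$, and that $g''=b$ wherever $g'\ne0$. On the open set where $g''\ne b$ we have $g'=0$, hence $g''=0$. By continuity, $g''=b$ everywhere.

If $b\ne0$, then (20) at $x=0$ shows that $\tilde ag'$ is a polynomial of degree at most two. The smooth function $\tilde a$ is then affine. The coefficients of $z^4$ in (12) give $\frac94b^2=b^2$, a contradiction. Hence $b=0$ and $G$ is affine. ∎

### A.6 The contrast

We use the entropy formula of Föllmer (1985). If a path law has finite relative entropy with respect to the Brownian continuation of its initial segment, then the path is a Brownian motion plus $\int b_t\,dt$ for an adapted process $b$. The relative entropy equals $\frac12\mathbb E\int|b_t|^2dt$.

*Proof of Proposition 1.* Put $\eta_t=\log\rho(X_t^{\mathrm{seg}})$. By Lemma 1, the reflected path has log-density $\zeta=L_T+\eta_0-\eta_T$ relative to its Brownian continuation. Since $\mathbb Ee^{-\zeta}=1$ and $L_T$ is integrable, $(\eta_0-\eta_T)^-$ is integrable.

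Truncate $\eta_0$ and $\eta_T$ at $\pm n$. The truncated difference has mean zero by stationarity. Its positive and negative parts increase to those of $\eta_0-\eta_T$. Hence $\mathbb E(\eta_0-\eta_T)=0$, and
$$
\mathbb E\zeta=\mathbb EL_T=\tfrac T2\,\mathbb E|G_0|^2 .
$$
The reflected path therefore has a drift $b$ with $\mathbb E\int_0^T|b_t|^2dt=T\,\mathbb E|G_0|^2=-\mathcal C_T(G)$. Evaluating $\widetilde G$ along that path and completing the square gives
$$
\check{\mathcal C}_T(\widetilde G)-\mathcal C_T(G)=\mathbb E\int_0^T|\widetilde G-b_t|^2dt\ \ge0 .
$$
Equality holds exactly when the reflected path solves the equation with drift $\widetilde G$ up to time $T$. By stationarity, both contrasts are additive in $T$. Equality at $T$ thus gives equality at every multiple of $T$, which means that $\widetilde G$ is a backward drift. ∎
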